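# Adaptive Risk Bounds for the Quasiconvex Least Squares Estimator

Claude

*Autonomous unpublished manuscript*

**Summary.** We prove an oracle inequality for the quasiconvex least squares estimator (LSE) whose remainder depends on the level sets of the comparison function. The worst-case bound of Mukherjee, Patra, Johnson and Morita is its endpoint case. In dimension $d\ge4$, their rate $n^{-2/(d+1)}$ improves to $n^{-4/(d+s+2)}$ when the regression function depends on $s<d$ unknown linear indices. It improves to $(k/n)^{4/(d+1)}$ when the function is constant on $k$ polyhedra. Lower bounds show that both rates are exact. The inequality also covers the LSE computed without a range constraint. With $q$ moments, dropping that constraint costs an additive term $n^{2/q-1}$, up to logarithms, instead of a factor $n^{2/q}$.

## 1. Introduction

A production function describes the output that a firm obtains from a bundle of inputs. Economic theory suggests that it is increasing and has convex upper level sets. After a change of sign, this leads to the model

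$$Y=\varphi(X)+\varepsilon,\qquad \mathbb E(\varepsilon\mid X)=0,\qquad X\in\mathbb R^d,\quad d\ge2, \tag{1}$$

with $\varphi$ decreasing and quasiconvex. Given $n$ i.i.d. observations and a class $\mathcal H$ of quasiconvex functions, Mukherjee et al. (2020) proposed the estimator

$$\hat\varphi\in\arg\min_{h\in\mathcal H}\sum_{i=1}^n(Y_i-h(X_i))^2. \tag{2}$$

Write $\mathcal R(g,h)=\int(g-h)^2\,dP_X$. For a class bounded by $\Gamma$, their main result (Theorem 5.1) is

$$\mathbb E\mathcal R(\hat\varphi,\varphi)\le\inf_{g\in\mathcal H}\mathcal R(g,\varphi)+C\Gamma(\Gamma+C)\times\begin{cases}n^{-1/2},&d=2,\\ n^{-1/2}\log n,&d=3,\\ n^{-2/(d+1)},&d\ge4.\end{cases} \tag{3}$$

This bound leaves two questions open. First, many technologies have simple isoquants. A Leontief technology has polyhedral ones, and in other technologies the inputs act through a few linear aggregates. The remainder in (3) does not say whether the LSE benefits from such structure. Second, the estimator used in practice has no bound $\Gamma$. For that estimator, Mukherjee et al. (2020) obtain a high-probability version of (3) with an extra factor $n^{2/q}$ when the errors have $q$ moments. That bound tends to zero only if $q>\max(d,3)+1$.

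Adaptation is known under neighbouring shape constraints. Bellec (2018) and Chatterjee and Lafferty (2019) treat unimodal regression, which is the case $d=1$. In several dimensions, see Han et al. (2019) for isotonic regression, Han and Wellner (2016) and Kur et al. (2024) for convex regression, and Feng et al. (2021) for log-concave densities. In particular, for $d\ge5$ the convex LSE has risk $(k/n)^{4/d}$, up to logarithms, at functions with $k$ affine pieces. Cheng and Zhang (2026) study its risk at fixed strongly convex functions. These results do not apply to the larger, nonconvex class considered here. We know of no earlier adaptive bound for (2) when $d\ge2$.

### 1.1. Our contributions

Theorem 3.1 answers both questions for a family of designs that includes uniform laws on polytopes, Gaussian laws and Student laws. It allows misspecification and heteroscedastic, heavy-tailed errors. For a well-specified model with Gaussian errors it gives the following rates, with or without a range constraint. In the last row, $k\le n^a$ for a fixed $a<1$.

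| Structure of $\varphi$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| $s$ linear indices, $2\le s\le d$ | $n^{-4/7}$ | $(\log^2n/n)^{4/(s+5)}$ | $n^{-4/(d+s+2)}$ |
| one index, or Leontief | $n^{-2/3}$ | $(\log^2n/n)^{2/3}$ | $n^{-4/(d+3)}$ |
| $k$ constant pieces | $(k/n)\log^Cn$ | $(k/n)\log^Cn$ | $(k/n)^{4/(d+1)}$ |

The estimator uses no knowledge of this structure. For $d\ge4$ we prove matching lower bounds on its risk, for every $s<d$ and every $k\le n^{2/(d+3)}$. We also show that the cost of heavy tails is of the right polynomial order. Finally, we extend (3) itself to design densities of order $(1+\|x\|)^{-r}$ with any $r>d$. The earlier requirement was $r>(d^2+1)/(d-1)$.

### 1.2. Organization

Section 2 contains the definitions and assumptions. Section 3 states and discusses the results, and Section 4 lists open questions. All proofs are in the supplement, whose sections carry the prefix "S".

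## 2. Notations and definitions

We write $f$ for the Lebesgue density of $X$ and $|S|$ for the volume of $S$. A convex body is a compact convex set with nonempty interior, and simplices are full-dimensional. Put

$$D=\max(d,3),\qquad \gamma=\frac2{D+1}\le\frac12,\qquad \bar n=\begin{cases}n/\log^2(en),&d=3,\\ n,&d\ne3.\end{cases}$$

The rate in (3) is then $\bar n^{-\gamma}$.

**Definition 2.1.** Fix an integer $F\ge2$. Let $g$ be quasiconvex, so that every set $G_t=\{g\le t\}$ is convex. The following conditions are understood up to $P_X$-null sets.

- For $2\le s\le d$, $g$ has *type $s$* if each $G_t$ is the preimage of a convex set under a linear map $\mathbb R^d\to\mathbb R^s$. The map may depend on $t$.
- $g$ has *type 1* if each $G_t$ is an intersection of at most $F$ half-spaces.
- $g$ has *$k$ pieces* if it is constant on each part of a partition into $k$ sets, each an intersection of at most $F$ half-spaces.

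Every quasiconvex function has type $d$. Quasiconvex single-index functions have type 1 with $F=2$. Decreasing transforms of the Leontief function $\min_i x_i/a_i$ have type 1 with $F=d$.

We use two assumptions.

**(A1)** $\mathbb E(|Y|^q\mid X)\le M^q$ almost surely, for some $q\ge2$.

**(A2)** There are $A\ge1$ and finitely or countably many simplices $\Omega_j$ with disjoint interiors, whose masses $p_j=P_X(\Omega_j)>0$ sum to one, such that

$$A^{-1}\le f\,|\Omega_j|/p_j\le A\ \text{ a.e. on }\Omega_j,\qquad p_j\le A\exp(-j^{1/A}).$$

Assumption (A2) holds when $X$ is supported on a polytope and $f$ is bounded above and away from zero there. It holds for $f\asymp(1+\|x\|)^{-r}$ with $r>d$, by triangulating dyadic cubical shells. It holds for nondegenerate Gaussian laws, by triangulating cubes of side about $1/R$ at distance $R$ from the origin.

Throughout, $\mathcal H$ is an arbitrary class of quasiconvex functions, with or without monotonicity. We consider two versions of (2).

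- The *bounded LSE*: all members of $\mathcal H$ are bounded by $\Gamma$. Enlarging $\Gamma$ if necessary, we take $\Gamma\ge M$.
- The *tuning-free LSE*: $\mathcal H$ need not be bounded, and $\hat\varphi$ is a minimizer with $\|\hat\varphi\|_\infty\le\max_i|Y_i|$. In this case we **define** $\Gamma=Mn^{1/q}$.

The piecewise constant estimators of Mukherjee et al. (2020), fitted over all quasiconvex or all quasiconvex decreasing functions, are tuning-free in this sense, because truncation preserves both constraints.

## 3. Asymptotic properties of the LSE

Our main result is proved in Sections S.1 and S.2.

**Theorem 3.1.** *Assume (A1) and (A2), and let $\hat\varphi$ be the bounded or the tuning-free LSE. Let $g\in\mathcal H$ satisfy $|g|\le M$ $P_X$-a.e. For $0<\eta\le1$, put $N=\bar n\eta^{1/\gamma}$ and $L=\log(e+N)$. Then*

$$\mathbb E\mathcal R(\hat\varphi,\varphi)\le(1+\eta)\mathcal R(g,\varphi)+C\eta M^2\rho(N)+CL^C\Big\{\frac{\eta\Gamma^2}{N}+\Gamma M\Big(\frac kn\Big)^{1-1/q}\Big\} \tag{4}$$

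*in each of the following cases.*

*(a) $g$ has type $s$. Here $\rho(N)=N^{-4/(D+s+2)}$ and $k=1$.*

*(b) $g$ has $k\le n$ pieces. Here $\rho(N)=(k/N)^{4/(d+1)}$ if $d\ge4$, and $\rho(N)=L^Ck/N$ if $d\le3$.*

*The constant $C$ depends only on $d,A,F$ and, in case (a), on $q$.*

To recover (3), enlarge $M$ to $\Gamma$ and take $s=d$, $q=2$ and $\eta=\min(1,\bar n^{-\gamma})$. Then $N\asymp1$, and every term other than $\mathcal R(g,\varphi)$ is at most $C\Gamma^2\bar n^{-\gamma}$. At the other end, $\eta=1$ and $g=\varphi$ give the following.

**Corollary 3.2.** *Assume (A1) and (A2). Let $\varphi\in\mathcal H$ have type $s$, and put $\kappa=4/(D+s+2)$. The tuning-free LSE satisfies*

$$\mathbb E\mathcal R(\hat\varphi,\varphi)\le CM^2\big\{\bar n^{-\kappa}+n^{2/q-1}\log^C(en)\big\}. \tag{5}$$

*It is therefore consistent for every $q>2$, and has risk $O(\bar n^{-\kappa})$ when $q>2/(1-\kappa)$. The bounded LSE has risk $O(\bar n^{-\kappa})$ when $q>1/(1-\kappa)$.*

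Since $\kappa\le2/3$, the conditions $q>6$ and $q>3$ respectively always suffice. The last row of the table in Section 1.1 follows from case (b). For $d\ge4$ take $q$ large and fixed. For $d\le3$ take $q\asymp\log n$ and $M\asymp\sqrt{\log n}$.

When only an upper bound on $f$ is available, (3) still holds under any integrable polynomial envelope.

**Theorem 3.3.** *Assume (A1) with $q=2$, and suppose $f(x)\le C_f(1+\|x\|)^{-r}$ for some $r>d$. The bounded LSE satisfies*

$$\mathbb E\mathcal R(\hat\varphi,\varphi)\le\inf_{g\in\mathcal H}\mathcal R(g,\varphi)+C(d,r,C_f)\,\Gamma(\Gamma+M)\,\bar n^{-\gamma}.$$

**Remark 3.4 (Assumptions in Theorems 3.1 and 3.3).**

(i) Adaptation requires some condition such as (A2). Let $X$ be uniform on a ball, with $\varphi=0$ and independent standard Gaussian errors, and fit over all quasiconvex functions. The fitted value at a vertex $X_i$ of the sample's convex hull can always be increased, so it is at least $Y_i$. The interpolation of Mukherjee et al. (2020) uses the largest fitted value outside the hull. That region has expected mass of order $n^{-2/(d+1)}$, so the risk is at least of this order.

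(ii) A remainder $o(n^{-1/2})$ is incompatible with leading constant one. Take $\mathcal H=\{-1,1\}$, $\varphi\equiv n^{-1/2}$ and standard Gaussian errors. The LSE selects $-1$ with probability bounded away from zero, at an excess risk of $4n^{-1/2}$.

(iii) The statement of (3) in Mukherjee et al. (2020) involves the unconditional variance of $\varepsilon$, whereas (A1) is conditional. A bound on the unconditional variance alone cannot suffice. The unit ball contains about $h^{-(d-1)/2}$ disjoint caps of height $h$. Under uniform design, let $\varphi$ range over the indicators of unions of these caps. Let the errors be Gaussian, with variance $1/h$ on the caps and one elsewhere. Then $\operatorname{var}(\varepsilon)\le C$, but Assouad's lemma with $h=n^{-2/(d+3)}$ gives a minimax risk of at least $cn^{-2/(d+3)}$.

### 3.1. Optimality of the bounds

The rate $n^{-2/3}$ is minimax already for bounded monotone functions of one coordinate. Thus the LSE adapts optimally to type 1 when $d=2$, and up to a logarithm when $d=3$. The next theorem shows that the dependence on $d$ in higher dimensions belongs to the estimator itself. Both results of this subsection are proved in Section S.3.

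A decreasing quasiconvex function $h$ on $[0,1]^d$ is extended by $h(x)=h(x_1\wedge1,\dots,x_d\wedge1)$ for $x\ge0$, and by $h(0)$ elsewhere. This preserves both properties.

**Theorem 3.5.** *Let $d\ge4$, let $X$ be uniform on $[0,1]^d$, and let $\varepsilon\sim N(0,1)$ be independent of $X$. Suppose that $\mathcal H$ contains all decreasing quasiconvex functions bounded by $d$. Let $\hat\varphi$ be the tuning-free LSE, or the bounded LSE with fixed $\Gamma$. Consider either of the following regression functions on the cube.*

*(a) $\varphi(x)=\sum_{i=2}^s(1-x_i)^2-x_1$ with $1\le s<d$. Put $r_n=n^{-4/(d+s+2)}$.*

*(b) $\varphi(x)=\lceil-kx_1\rceil/k$ with an integer $1\le k\le n^{2/(d+3)}$. Put $r_n=(k/n)^{4/(d+1)}$.*

*Then $c_dr_n\le\mathbb E\mathcal R(\hat\varphi,\varphi)\le C_dr_n$ for all sufficiently large $n$.*

The function in (a) does not vary with $n$. At the linear function $-x_1$, the risk has exact order $n^{-4/(d+3)}$. This is smaller than (3), but larger than the rate $n^{-2/3}$ available when the single-index structure is imposed (Balabdaoui et al., 2019).

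The second term in (5) is also needed. The example behind the next result is a random-design relative of one given by Baraud (2026) for unimodal regression.

**Proposition 3.6.** *Let $X$ be uniform on $[0,1]^d$, and let $\mathcal H$ consist of all quasiconvex functions. For every $n$ and $q\ge2$ there is a model satisfying (A1) with $M=1$, in which $\varphi$ is a monotone function of $x_1$ and $\mathbb E\mathcal R(\hat\varphi,\varphi)\ge c_dn^{2/q-1}$.*

## 4. Future work

We have not optimized the logarithmic factors, either for $d=3$ or in the lower-order terms. Proposition 3.6 uses the absence of monotonicity, so the monotone LSE may tolerate heavier tails. Theorem 3.5 also leaves open the risk at a fixed function whose level sets are curved in every direction.

## References

Balabdaoui, F., Durot, C. and Jankowski, H. (2019). Least squares estimation in the monotone single index model. *Bernoulli* 25.

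Bárány, I. (1989). Intrinsic volumes and $f$-vectors of random polytopes. *Math. Ann.* 285.

Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35.

Baraud, Y. (2026). Isotonic least squares is robust to heteroscedasticity, unimodal least squares is not. arXiv:2611.17082.

Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* 46.

Bronshtein, E. M. (1976). $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.* 17.

Carpenter, T., Diakonikolas, I., Sidiropoulos, A. and Stewart, A. (2018). Near-optimal sample complexity bounds for maximum likelihood estimation of multivariate log-concave densities. *COLT*.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* 42.

Chatterjee, S. and Lafferty, J. (2019). Adaptive risk bounds in unimodal regression. *Bernoulli* 25.

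Cheng, Z. and Zhang, Z. (2026). On the risk of convex least squares at a fixed strongly convex function. arXiv:2612.45956.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.

Ehm, W., Gneiting, T., Jordan, A. and Krüger, F. (2016). Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. *J. R. Statist. Soc. B* 78.

Feng, O. Y., Guntuboyina, A., Kim, A. K. H. and Samworth, R. J. (2021). Adaptation in multivariate log-concave density estimation. *Ann. Statist.* 49.

Gao, F. and Wellner, J. A. (2017). Entropy of convex functions on $\mathbb R^d$. *Constr. Approx.* 46.

Han, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.* 49.

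Han, Q., Wang, T., Chatterjee, S. and Samworth, R. J. (2019). Isotonic regression in general dimensions. *Ann. Statist.* 47.

Han, Q. and Wellner, J. A. (2016). Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844.

Kur, G., Dagan, Y. and Rakhlin, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

Kur, G., Gao, F., Guntuboyina, A. and Sen, B. (2024). Convex regression in multidimensions: suboptimality of least squares estimators. *Ann. Statist.* 52.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.

Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.* 28.

Mukherjee, S., Patra, R. K., Johnson, A. L. and Morita, H. (2020). Least squares estimation of a quasiconvex regression function. arXiv:2003.04433.

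van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

---

# Supplement

**Summary.** Section S.1 reduces the upper bounds to Proposition S.1, which is proved in Section S.2. Section S.3 proves the lower bounds. Section S.4 contains three lemmas used in these proofs.

The reduction to convex sets goes back to Carpenter et al. (2018), Kur et al. (2019) and Han (2021), and also underlies (3). We combine it with a negative quadratic offset, as in Liang et al. (2015). The key step is to split the offset over levels and then over geometric cells. On each cell it suppresses all but the smallest deviations of a level set.

## S.1. Proofs of Theorems 3.1 and 3.3

Let $P$ and $\mathbb P_n$ denote the population and empirical means, and let $\ell_h=(Y-h(X))^2$. Define

$$Z_t(S)=(\mathbb P_n-P)[(Y-t)\mathbf 1\{X\in S\}],\qquad \zeta_t(S)=\sup_K|Z_t(S\cap K)|.$$

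Suprema over $K$ always run over convex sets. They are measurable, because polytopes with rational vertices can reproduce the trace of $K$ on the sample while approximating $K$ in measure.

For a quasiconvex $h$, write $K_t=\{h\le t\}$. Integration between $g(X)$ and $h(X)$ gives

$$\ell_h-\ell_g=2\int(Y-t)(\mathbf 1_{K_t}-\mathbf 1_{G_t})(X)\,dt,\qquad (h-g)^2=2\int|g-t|\,\mathbf 1_{K_t\triangle G_t}\,dt. \tag{S.1}$$

This is the usual mixture representation of squared loss; see Ehm et al. (2016). Since $\mathbb P_n\ell_{\hat\varphi}\le\mathbb P_n\ell_g$,

$$\mathcal R(\hat\varphi,\varphi)-\mathcal R(g,\varphi)=P(\ell_{\hat\varphi}-\ell_g)\le(P-\mathbb P_n)(\ell_{\hat\varphi}-\ell_g). \tag{S.2}$$

**Proof of Theorem 3.3.** By (S.1), the right side of (S.2) is at most $4\int_{-\Gamma}^\Gamma\zeta_t(\mathbb R^d)\,dt$. Partition $\mathbb R^d$ into the unit ball $S_0$ and the shells $S_j=\{2^{j-1}<\|x\|\le2^j\}$. Lemma S.2 applies to $S_j$ with $u=C2^{-j(r-d)}$, and gives

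$$\mathbb E\zeta_t(S_j)\le C(M+|t|)\,2^{-j(r-d)(1-\gamma)}\,\bar n^{-\gamma}.$$

Sum over $j$ and integrate over $t$. ∎

For Theorem 3.1, rescale so that $M=1$. Let $Q=\sum_jp_j\operatorname{Unif}(\Omega_j)$, so that $A^{-1}Q\le P_X\le AQ$. For $\lambda>0$, put

$$\Psi_t(S)=\sup_K\Big\{|Z_t(S\cap K)-Z_t(S\cap G_t)|-\lambda\int_{S\cap(K\triangle G_t)}|g-t|\,dQ\Big\},\qquad \Psi_t=\Psi_t(\mathbb R^d).$$

Then $0\le\Psi_t(S)\le2\zeta_t(S)$, and $\Psi_t(\cdot)$ is subadditive over countable partitions. Null sets can be ignored when bounding its expectation at a fixed $t$.

Let $T=\Gamma$ for the bounded LSE, and $T=1\vee\max_i|Y_i|$ for the tuning-free LSE. By (S.1),

$$(P-\mathbb P_n)(\ell_{\hat\varphi}-\ell_g)\le\lambda\int(\hat\varphi-g)^2\,dQ+\Xi(\lambda),\qquad \Xi(\lambda):=2\int_{-T}^T\Psi_t\,dt. \tag{S.3}$$

**Proposition S.1.** *In the setting of Theorem 3.1 with $M=1$, let $\lambda>0$ be arbitrary. Put $N=\bar n\lambda^{1/\gamma}$ and $L=\log(e+N)$. Then, with $C$ independent of $\lambda$,*

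$$\mathbb E\,\Xi(\lambda)\le C\lambda\rho(N)+C(1+\lambda)^dL^C\big\{\lambda\Gamma^2/N+\Gamma(k/n)^{1-1/q}\big\}.$$

**Proof of Theorem 3.1.** Take $\lambda=\eta/(6A)$. The first term on the right of (S.3) is at most $\frac\eta3\{\mathcal R(\hat\varphi,\varphi)+\mathcal R(g,\varphi)\}$. Since $(1+\eta/3)/(1-\eta/3)\le1+\eta$, inequality (S.2) gives

$$\mathcal R(\hat\varphi,\varphi)\le(1+\eta)\mathcal R(g,\varphi)+\tfrac32\,\Xi(\lambda).$$

Now apply Proposition S.1. The two values of $N$ differ by a constant factor. ∎

## S.2. Proof of Proposition S.1

Let $\Delta$ be a convex body inside some $\Omega_j$. Put $u=Q(\Delta)$, and let $\sigma\ge1+|t|$. Since $\bar n^{-\gamma}=\lambda N^{-\gamma}$, Lemma S.2 gives

$$\mathbb E\Psi_t(\Delta)\le C\sigma\lambda u(Nu)^{-\gamma}. \tag{S.4}$$

Call $\Delta$ a *cell for $G_t$* if, up to a null set, it is either disjoint from $G_t$ or a simplex contained in $G_t$. Define

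$$\chi(x)=x^{1-\gamma}\quad(x\le1),\qquad \chi(x)=\log^{d+1}(ex)\quad(x>1).$$

For a cell $\Delta$ and any $\mu>0$, put $w=(\sigma/\mu)^{1/\gamma}/\bar n$. Lemma S.3 states that

$$\begin{aligned}&\mathbb E\sup_K\big\{|Z_t(\Delta\cap K)-Z_t(\Delta\cap G_t)|-\mu Q(\Delta\cap(K\triangle G_t))\big\}\\&\qquad\le C\mu w\,\chi(u/w)+C\,\mathbf 1\{u>w\}\,\chi(u/w)\,\frac{\sigma+(nu)^{1/q}}n.\end{aligned} \tag{S.5}$$

We call the two summands the *main term* and the *moment term*.

**Step 1: simplices of small mass.** Assumption (A2) implies $\sum_j\min(1,Np_j)^{1/2}\le CL^C$. By (S.4), the simplices with $Np_j\le1$ contribute at most $C(1+|t|)\lambda L^C/N$ to $\mathbb E\Psi_t$. There are at most $CL^C$ other simplices, which we call *heavy*.

**Step 2: levels $|t|>2$.** At these levels each $\Omega_j$ is itself a cell, and $|g-t|\ge|t|/2$. Apply (S.5) to the heavy simplices with $\sigma=2|t|$ and $\mu=\lambda|t|/2$, so that $w=4^{1/\gamma}/N$. Together with Step 1, this gives

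$$\mathbb E\Psi_t\le CL^C\big\{(\lambda/N+1/n)|t|+n^{1/q-1}\big\}. \tag{S.6}$$

We have $1/n\le\lambda^{1/\gamma}/N\le(1+\lambda)^d\lambda/N$. Hence the integral of (S.6) over $2<|t|\le2\Gamma$ is within the claimed bound.

For the tuning-free LSE we must also treat $|t|>2\Gamma=2n^{1/q}$. There $\mathbf 1\{T\ge|t|\}\le\sum_i\mathbf 1\{|Y_i|\ge|t|\}$. Replacing observation $i$ by an independent copy changes $\Psi_t$ by at most $(|Y_i-t|+|Y_i'-t|)/n$, and makes it independent of $Y_i$. Therefore

$$\mathbb E[\Psi_t\mathbf 1\{T\ge|t|\}]\le n\Pr(|Y|\ge|t|)\,\mathbb E\Psi_t+4\,\mathbb E[|Y|\mathbf 1\{|Y|\ge|t|\}].$$

By (S.6), the integral of this expression over $|t|>2\Gamma$ is at most

$$CL^C(\lambda/N+1/n)\,n\,\mathbb E[Y^2\mathbf 1\{|Y|>\Gamma\}]\le CL^C(\lambda/N+1/n)\,\Gamma^2,$$

because $n\Gamma^{2-q}=\Gamma^2$.

**Step 3: levels $|t|\le2$.** Fix a heavy simplex $\Omega$ of mass $p$. It remains to prove

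$$I:=\int_{-2}^2\mathbb E\Psi_t(\Omega)\,dt\le C\lambda p\,\rho(Np)+C(1+\lambda)^dL^C(k/n)^{1-1/q}, \tag{S.7}$$

where $L$ is kept unchanged in $\rho(Np)$. Indeed, (S.7) can be summed over the heavy simplices. When $\rho$ is a pure power, its exponent is at most $4/5$, and $\sum_jp_j^{1/5}\le C$. For the other terms, use the bound $CL^C$ on the number of heavy simplices.

We take $\sigma=3$ and use penalties $\mu=\lambda\tau$ with $0<\tau\le3$. The corresponding value of $w$ is

$$w_\tau=(3/\tau)^{1/\gamma}/N\ge1/N.$$

In particular, $\chi(u/w_\tau)\le CL^{d+1}$. When $g$ has type $s$, put $\delta=(Np)^{-2/(D+s+2)}<1$. Then

$$\rho(Np)=\delta^2,\qquad w_\delta=3^{1/\gamma}p\,\delta^{(s+1)/2}. \tag{S.8}$$

*Type $s=D$.* Here $\rho(Np)=(Np)^{-\gamma}$, and (S.4) proves (S.7).

*Type $2\le s<D$.* For every $K$,

$$\int_{\Omega\cap(K\triangle G_t)}|g-t|\,dQ\ge\delta\,Q(\Omega\cap(K\triangle G_t))-\delta\,Q(\Omega\cap\{|g-t|<\delta\}).$$

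The subtracted term has integral $2p\delta^2$ over $t\in\mathbb R$. At a cost of $2\lambda p\delta^2$, we may thus use the constant penalty $\mu=\lambda\delta$.

Put $w=w_\delta$, $\alpha=(s-1)/(s+1)$ and $J=(p/w)^\alpha$. By (S.8), $Jw\le Cp\delta$ and $J\le\delta^{-(s-1)/2}$. For each $t$, Lemma S.4 gives a random partition of $\Omega$ into cells, independent of the data. For every $i\in\mathbb Z$, the expected number of its cells with mass in $(2^{i-1}w,2^iw]$ is at most $CJ2^{-i\alpha}$.

Apply (S.5) to each cell and average over the partition. Since $0<\alpha<1-\gamma$, the main terms sum to at most

$$C\lambda\delta Jw\sum_{i\in\mathbb Z}2^{-i\alpha}\chi(2^i)\le C\lambda p\delta^2.$$

The moment terms sum to at most

$$\frac{CJ}n\sum_{i\ge1:\ 2^{i-1}w<p}2^{-i\alpha}\,i^{d+1}\{1+(2^inw)^{1/q}\}\le\frac{CJ\{1+(nw)^{1/q}\}}n+CL^{d+2}n^{1/q-1}. \tag{S.9}$$

If $1/q<\alpha$, this follows by summing a convergent series. Otherwise, use $i\le CL$ and $J2^{-i\alpha}(2^iw)^{1/q}=p^\alpha(2^iw)^{1/q-\alpha}\le2$.

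It remains to bound the first term on the right of (S.9). If $\lambda\delta\le3$, then $nw\ge\bar nw\ge1$, and this term is at most

$$CJw(nw)^{-1/2}\le CJw(\bar nw)^{-\gamma}\le C\lambda p\delta^2.$$

If $\lambda\delta>3$, then $J\le\lambda^d$, and the term is at most $C\lambda^dn^{1/q-1}$. This proves (S.7).

*Type 1.* For each $t$, divide $\Omega$ into the central band $\{-\delta<g-t\le\delta\}$ and the bands

$$\{\tau<g-t\le2\tau\},\qquad\{-2\tau<g-t\le-\tau\},\qquad \tau=2^l\delta\le3,\quad l\ge0.$$

Each band is a difference of two level sets within $\Omega$. It therefore splits into at most $F$ polytopes with at most $2F+d+1$ facets each, and hence into at most $C$ simplices.

Put $u_\tau(t)=Q(\Omega\cap\{|g-t|\le2\tau\})$, so that $\int u_\tau(t)\,dt=4\tau p$. By (S.4) and Jensen's inequality, the central band contributes to $I$ at most

$$C\lambda N^{-\gamma}(\delta p)^{1-\gamma}=C\lambda p\delta^2.$$

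The simplices in the other bands are cells on which $|g-t|\ge\tau$. We have $\chi(x)\le Cx^{1/4}$ and $w_\tau=3^{1/\gamma}2^{-l/\gamma}p\delta$. By Jensen's inequality, the main terms for a given $l$ contribute at most

$$C\lambda\tau w_\tau^{3/4}(\tau p)^{1/4}\le C\lambda p\delta^2\,2^{l(5/4-3/(4\gamma))}\le C\lambda p\delta^2\,2^{-l/4}.$$

This is summable in $l$. There are at most $CL$ cells at each level, so the moment terms contribute at most $CL^{d+2}n^{1/q-1}$. This proves (S.7).

*Functions with $k$ pieces.* Divide $\Omega$ into at most $Ck$ simplices on which $g$ is constant. Each is a cell at every level. On one of mass $u$, apply (S.5) with $\tau=|g-t|$, and substitute $y=\tau(Nu)^\gamma/3$. The main term integrates to at most

$$C\lambda\int_0^3\tau w_\tau\,\chi(u/w_\tau)\,d\tau=9C\lambda u(Nu)^{-2\gamma}\int_0^{(Nu)^\gamma}y^{1-1/\gamma}\chi(y^{1/\gamma})\,dy.$$

The last integrand equals one on $(0,1]$. The integral is bounded when $d\ge4$, since then $1/\gamma>2$. It is at most $CL^{d+2}$ when $d\le3$.

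By concavity, the sum of $u^{1-2\gamma}$ over the simplices is at most $Ck^{2\gamma}p^{1-2\gamma}$. Similarly, the moment terms sum to at most $CL^{d+1}(k/n)^{1-1/q}$. This proves (S.7). No constant in this case, or in Steps 1 and 2, depends on $q$. ∎

## S.3. Proofs of Theorem 3.5 and Proposition 3.6

**Proof of Theorem 3.5.** Take $q=20$ and $M=C_d$, and put $k=1$ in case (a). In both cases $r_n\ge(k/n)^{4/5}$, $k/n\le n^{-5/7}$ and $\Gamma=O(n^{1/20})$. The lower-order terms in Theorem 3.1 and Proposition S.1 are therefore $o(r_n)$ for fixed $\eta$ and $\lambda$. This proves the upper bound. With $g=\varphi$ and $Q=P_X$, it also gives

$$\mathbb E\,\Xi(\lambda)\le C\lambda^{-\theta}r_n+o(r_n)\qquad\text{for every fixed }\lambda>0, \tag{S.10}$$

where $\theta=(d-s)/(d+s+2)>0$ in (a) and $\theta=1$ in (b).

We shall construct a data-dependent $h\in\mathcal H$ such that, with probability tending to one,

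$$\mathbb P_n(\ell_\varphi-\ell_h)\ge c_1r_n. \tag{S.11}$$

On this event, the definition of the LSE and (S.3) give

$$c_1r_n\le\mathbb P_n(\ell_\varphi-\ell_{\hat\varphi})\le(P-\mathbb P_n)(\ell_{\hat\varphi}-\ell_\varphi)\le\lambda\mathcal R(\hat\varphi,\varphi)+\Xi(\lambda).$$

By (S.10), a large fixed $\lambda$ makes $\Xi(\lambda)\le c_1r_n/2$ with probability at least $3/4$ for large $n$. The lower bound follows.

This comparison of local and global fits follows Chatterjee (2014) and Kur et al. (2024). The construction below uses tangent planes of an anisotropic quadratic, a device also used for convex regression by Cheng and Zhang (2026).

*Construction of convex sets.* In case (b), set $s=1$. Let $0<v\le1$ be a parameter chosen below. Put $a_i=1$ for $2\le i\le s$ and $a_i=v$ for $i>s$. For $x=(x_1,y)$ with $y=(y_2,\dots,y_d)$, define

$$\Phi(y)=\sum_{i=2}^da_i(1-y_i)^2,\qquad\psi(x)=\Phi(y)-x_1.$$

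Let $\tau=o(v)$. Using a grid, choose at least $c\prod_i\sqrt{a_i/\tau}$ points $y^m$ such that the ellipsoids $\{\sum_ia_i(y_i-y_i^m)^2\le\tau\}$ are disjoint and lie in $[0,1]^{d-1}$. Let $\Phi_m$ be the affine tangent to $\Phi$ at $y^m$. For $j\in\mathbb Z$, define the caps

$$S_{jm}=\{x:\ \psi(x)\le j\tau,\quad \Phi_m(y)-x_1>(j-1)\tau\}.$$

Since $\Phi-\Phi_m=\sum_ia_i(y_i-y_i^m)^2$, this cap lies over the $m$th ellipsoid and inside $\{(j-1)\tau<\psi\le j\tau\}$. The caps are thus disjoint. Each has volume $c_d\tau^{(d+1)/2}v^{-(d-s)/2}$. Choose $\tau$ so that this volume equals $1/n$, which gives

$$\tau\asymp n^{-2/(d+1)}v^{(d-s)/(d+1)}. \tag{S.12}$$

A cap lies in the cube whenever $\Phi(y^m)-j\tau\in[C\sqrt\tau,1-C\sqrt\tau]$, so at least $cn$ caps do. Call such a cap *selected* if the errors of its observations have positive sum. Within the cube, define

$$K_j=\{\psi\le j\tau\}\cap\bigcap_{m:\ S_{jm}\text{ selected}}\{\Phi_m(y)-x_1\le(j-1)\tau\}.$$

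This is $\{\psi\le j\tau\}$ with the selected caps $S_{jm}$ removed. It is convex and closed under increasing the coordinates within the cube. Moreover,

$$\{\psi\le(j-1)\tau\}\subset K_j\subset\{\psi\le j\tau\}.$$

*Choice of $h$.* Let $b\in(0,1)$ be a small constant.

In case (a), take $v=b\sqrt{r_n}$. By (S.12), $\tau\asymp b^{(d-s)/(d+1)}r_n=o(v)$. Put $\beta=\tau$ and

$$h=\tau\lceil\psi/\tau\rceil+\beta\sum_{S_{jm}\text{ selected}}\mathbf 1_{S_{jm}}.$$

The lower level sets of $h$ are the sets $K_j$. Hence $h\in\mathcal H$ for large $n$.

In case (b), take $v=1/(4dk)$. Then $0\le\Phi\le1/(4k)$ and $k\tau\asymp\sqrt{r_n}\to0$. Within the cube, put $H_i=\{\varphi\le i/k\}=\{-x_1\le i/k\}$. Let $\mathcal J_i=\{j:i+\frac12\le kj\tau<i+1\}$. For large $n$ we have $\#\mathcal J_i\le1/(k\tau)$, and $H_i\subset K_j\subset H_{i+1}$ for $j\in\mathcal J_i$. Put $\beta=b(k\tau)^2$ and

$$h=\varphi+\beta\sum_i\sum_{j\in\mathcal J_i}\mathbf 1_{H_{i+1}\setminus K_j}.$$

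The restriction $k\le n^{2/(d+3)}$ gives $k^2\tau\le C$. Thus $0\le h-\varphi\le bk\tau<1/k$ for small $b$. Every lower level set of $h$ is then one of the sets $H_i$ or $K_j$, so $h\in\mathcal H$. In this case only the caps with $j\in\bigcup_i\mathcal J_i$ are used. They make up at least a fixed proportion of the caps counted above.

*The gain in fit.* In both cases $h$ equals a deterministic function $h_0$ plus $\beta$ times the indicator of the selected caps in use. For large $n$,

$$\beta\ge cbr_n,\qquad |h-\varphi|\vee|h_0-\varphi|\le Cb\sqrt{r_n}.$$

Let $U_n=n^{-1}\sum_S(\sum_{X_i\in S}\varepsilon_i)_+$, where $S$ runs over the caps in use that lie in the cube. Each contains exactly one observation with probability at least $1/e$, so $\mathbb EU_n\ge c$. The Efron–Stein inequality gives $\operatorname{var}(U_n)\le C/n$. Also, $\mathbb P_n[\varepsilon(h_0-\varphi)]=O_P(\sqrt{r_n/n})=o_P(r_n)$. Hence

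$$\mathbb P_n(\ell_\varphi-\ell_h)=2\beta U_n+2\mathbb P_n[\varepsilon(h_0-\varphi)]-\mathbb P_n(h-\varphi)^2\ge\{cb-Cb^2-o_P(1)\}r_n.$$

A sufficiently small $b$ gives (S.11). ∎

**Proof of Proposition 3.6.** Put $b=n^{2/q-1}/64$ and $\varphi=-\mathbf 1\{x_1\le b\}$. When $x_1>1/2$, let $\varepsilon$ take each of the values $\pm n^{1/q}$ with probability $1/(2n)$. In all other cases let $\varepsilon=0$. Then (A1) holds with $M=1$.

With probability at least $1/8$, exactly one error, say $\varepsilon_i$, is nonzero, and it is negative. With probability at least $15/16$, the slab $S=\{x\in[0,1]^d:x_1\le b\}$ contains at most $16nb$ observations. Suppose both events occur.

The quasiconvex function $-n^{1/q}\mathbf 1_{\{X_i\}}$ then has residual sum of squares at most $n^{2/q}/4$. It follows that the convex set $K=\{\hat\varphi\le-1/2\}$ contains $X_i$.

If $|K\cap S|\le b/2$, the loss on $S$ is at least $b/8$. Otherwise, $K$ contains $\frac12(K\cap S)+\frac12X_i$. This set lies in the cube, is disjoint from $S$, and has volume at least $2^{-d}b/2$. In either case $\mathcal R(\hat\varphi,\varphi)\ge2^{-d}b/8$. ∎

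## S.4. Necessary lemmas for Sections S.1 and S.2

The first lemma is a weighted form of the standard bound for convex sets; compare Kur et al. (2019).

**Lemma S.2.** *Let $W=W(X,Y)$ satisfy $\mathbb E(W^2\mid X)\le\sigma^2$. Let $S$ be a measurable subset of a convex body $\Delta$, with $f\le u/|\Delta|$ a.e. on $S$. Put $\zeta=\sup_K|(\mathbb P_n-P)[W\mathbf 1_{S\cap K}(X)]|$. Then*

$$\operatorname{var}(\zeta)\le2\sigma^2u/n,\qquad\mathbb E\zeta\le C_d\,\sigma u(nu)^{-\gamma},$$

*with an additional factor $\log(e+nu)$ in the second bound when $d=3$.*

*Proof.* The variance bound is the Efron–Stein inequality. For the mean, split $W$ into its positive and negative parts, so that we may assume $W\ge0$. Since $\mathbb E\zeta\le2\sigma u$, we may also assume $nu>1$. By John's theorem, an affine map places $\Delta$ between concentric balls of radii $1$ and $d$.

By Bronshtein (1976), the convex subsets of a fixed ball have a Hausdorff $\epsilon$-net of log-cardinality at most $C\epsilon^{-(d-1)/2}$. Take inner and outer parallel sets of its members. For $0<\epsilon\le1$, this gives $\exp(C\epsilon^{-(d-1)/2})$ pairs of convex sets $K^-\subset K^+$ with $|K^+\setminus K^-|\le\epsilon|\Delta|$, which bracket all convex subsets of $\Delta$. The brackets $[W\mathbf 1_{S\cap K^-},W\mathbf 1_{S\cap K^+}]$ have $L_1(P)$ width at most $\sigma u\epsilon$ and $L_2(P)$ width at most $\sigma\sqrt{u\epsilon}$.

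Let $\mathcal F$ be the finite class of bracket endpoints at $\epsilon_0=(nu)^{-\gamma}$. Then $\zeta\le\sigma u\epsilon_0+\|\mathbb P_n-P\|_{\mathcal F}$. Theorem 2.14.2 of van der Vaart and Wellner (1996) states that, for a class whose envelope has $L_2(P)$ norm at most $a$,

$$\mathbb E\|\mathbb P_n-P\|_{\mathcal F}\le\frac C{\sqrt n}\int_0^a\sqrt{1+\log N_{[\,]}(x,\mathcal F,L_2(P))}\,dx.$$

Here $a=\sigma\sqrt u$. Using the brackets above, and the cardinality of $\mathcal F$ at finer scales, we obtain

$$\mathbb E\zeta\le\sigma u\epsilon_0+C\sigma\sqrt{u/n}\int_0^1(x^2\vee\epsilon_0)^{-(d-1)/4}\,dx.$$

The integral is at most $C$ for $d=2$, at most $C\log(e/\epsilon_0)$ for $d=3$, and at most $C\epsilon_0^{(3-d)/4}$ for $d\ge4$. ∎

**Lemma S.3.** *Under (A1) with $M=1$ and (A2), inequality (S.5) holds with $C=C(d,A)$.*

*Proof.* By Lemma S.2 and the definition of $w$, any subset $S$ of a convex body $\Delta'\subset\Delta$ satisfies

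$$\mathbb E\zeta_t(S)\le C\mu w^\gamma Q(\Delta')^{1-\gamma}. \tag{S.13}$$

This proves the lemma when $u\le w$, so assume $u>w$. We shall use

$$\sigma^2/(n\mu)\le\mu w+\sigma/n. \tag{S.14}$$

This is immediate if $\mu>\sigma$. Otherwise it follows from $nw\ge(\sigma/\mu)^2$.

*Case 1: $\Delta$ is a simplex contained in $G_t$.* We must bound $\sup_K\{|Z_t(\Delta\setminus K)|-\mu Q(\Delta\setminus K)\}$. We use a dyadic decomposition near the faces, in the spirit of Bárány and Larman (1988) and Gao and Wellner (2017).

Let $b_0,\dots,b_d$ be the barycentric coordinates of $\Delta$. For $m\in\{0,1,\dots\}^{d+1}$, put

$$S_m=\{\tfrac12<2^{m_i}b_i\le1\text{ for all }i\},\qquad S_m^*=\{\tfrac14<2^{m_i}b_i\le2\text{ for all }i\},\qquad u_m=Q(S_m^*).$$

The sets $S_m$ partition the interior of $\Delta$. The sets $S_m^*$ are convex, and each point lies in at most $3^{d+1}$ of them.

Suppose that $K$ misses a point $y\in S_m$. Some open half-space $H$ with $y$ on its boundary is disjoint from $K$. The map $z\mapsto y-(z-y)/6$ sends $S_m^*$ into itself, because $\frac76\cdot\frac12-\frac26=\frac14$ and $\frac76<2$. It therefore sends $S_m^*\setminus\overline H$ into $S_m^*\cap H$. Hence $Q(S_m^*\setminus K)\ge u_m/(1+6^d)$.

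By bounded overlap, $Q(\Delta\setminus K)\ge c\sum_{m:S_m\not\subset K}u_m$. The supremum is thus at most

$$\sum_m\big(2\zeta_t(S_m)-c\mu u_m\big)_+.$$

Choose $C_1$ so large that (S.13) gives $2\mathbb E\zeta_t(S_m)\le c\mu u_m/2$ whenever $u_m>C_1w$. For these $m$, use $(x-a)_+\le x^2/(4a)$ and the variance bound of Lemma S.2. The summand then has mean at most $C\sigma^2/(n\mu)$. For the other $m$, use (S.13) directly. By (S.14), every summand has mean at most

$$C(\mu w+\sigma/n)\min(1,u_m/w)^{1-\gamma}.$$

There are at most $(d+1)(l+1)^d$ indices with $\max_im_i=l$. Each has $u_m\le d\,2^{1-l}u$, since $Q(\Delta\cap\{b_i\le x\})\le d\,x\,u$. Summing over $l$ gives the bound $C(\mu w+\sigma/n)\log^{d+1}(eu/w)$.

*Case 2: $\Delta$ is disjoint from $G_t$.* We must bound $\sup_{K\subset\Delta}\{|Z_t(K)|-\mu Q(K)\}$.

We first claim that, for $0<\epsilon\le1$, there are at most $(C/\epsilon)^C$ convex bodies in $\Delta$, each of volume at most $C\epsilon|\Delta|$, such that every convex $K\subset\Delta$ with $|K|\le\epsilon|\Delta|$ lies in one of them.

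To see this, normalize $\Delta$ as in Lemma S.2. Enlarge $K$ within $\Delta$ to a convex body of volume exactly $\epsilon|\Delta|$. By John's theorem, it lies in a rectangular box with volume of order $\epsilon$ and sides at most $C$. All sides are then at least $c\epsilon$. Replace each vertex of the box by a cube containing it, taken from a fixed grid of mesh $\epsilon$. The convex hull of these $2^d$ cubes contains the box and has volume at most $C\epsilon$. There are at most $(C/\epsilon)^{d2^d}$ such hulls. Intersecting them with $\Delta$ proves the claim.

Put $u_i=2^iw$ for $0\le i\le\lceil\log_2(u/w)\rceil$, and apply the claim with $\epsilon=\min(1,u_i/u)$. This gives at most $(Cu/w)^C$ containing bodies in total.

Next put $B=(nu)^{1/q}$ and $W=Y\mathbf 1\{|Y|\le B\}-t$. Let $Z'$ be the process with multiplier $W$ in place of $Y-t$. By (A1),

$$\mathbb E\sup_{K\subset\Delta}|Z_t(K)-Z'(K)|\le2AuB^{1-q}=2AB/n.$$

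Moreover, $|W|\le B+\sigma$ and $\mathbb E(W^2\mid X)\le\sigma^2$. In particular, (S.13) also holds for $Z'$.

Talagrand's inequality (Massart, 2000) states the following. For a countable class bounded by $a$ with variances at most $V$, the supremum $\zeta$ of $|\mathbb P_n-P|$ satisfies $\zeta\le2\mathbb E\zeta+C\sqrt{Vy/n}+Cay/n$ with probability at least $1-e^{-y}$.

Apply it in every containing body, with $y=x+C\log(eu/w)$. With probability at least $1-e^{-x}$, for all $i$ and all convex $K\subset\Delta$ with $Q(K)\le u_i$,

$$|Z'(K)|\le C\Big\{\mu w^\gamma u_i^{1-\gamma}+\sigma\sqrt{\frac{u_iy}n}+\frac{(B+\sigma)y}n\Big\}\le\frac{\mu u_i}2+C\Big(\mu w+\frac{B+\sigma}n\Big)y.$$

The last step uses Young's inequality and (S.14). The smallest admissible $i$ has $u_i\le2Q(K)+w$. Integrating over $x$ bounds the expected supremum by $C\{\mu w+(B+\sigma)/n\}\log(eu/w)$. ∎

The last lemma uses two results from convex geometry. Let $s\ge2$ and $\alpha=(s-1)/(s+1)$.

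- (Dudley, 1974.) For $0<\epsilon\le1$, a convex body of diameter at most one in $\mathbb R^s$ is contained in a polytope with at most $C_s\epsilon^{-(s-1)/2}$ facets that lies in its $\epsilon$-neighbourhood.
- (Bárány and Larman, 1988; Bárány, 1989.) Let $\Pi_i$ be the convex hull of $i\ge s+1$ independent uniform points in a convex body $G_0\subset\mathbb R^s$. Its expected number of facets is at most $C_si^\alpha$, and $\mathbb E|G_0\setminus\Pi_i|\le C_si^{\alpha-1}|G_0|$.

**Lemma S.4.** *Let $2\le s\le d$, let $\Omega\subset\mathbb R^d$ be a simplex, and let $G$ be a linear preimage of a convex subset of $\mathbb R^s$. Up to null sets, there is a random countable partition of $\Omega$ into convex bodies, each either disjoint from $G$ or a simplex contained in $G$, such that*

$$\mathbb E\,\#\{\text{parts of volume greater than }x|\Omega|\}\le C_d\,x^{-\alpha}\qquad\text{for all }x>0.$$

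*Proof.* We may assume $x<1$. After an affine change of coordinates, $\Omega$ is a regular simplex of unit volume and $G=G_0\times\mathbb R^{d-s}$. Replace $G_0$ by the closure of its intersection with the projection of $\Omega$. If $G_0$ is null, use the single part $\Omega$. Otherwise we treat the outside and the inside of $G$ separately.

*Outside $G$.* Take Dudley's polytopes for $G_0$ at accuracies $2^{-l}$, $l\ge0$. Lift their defining half-spaces to $\mathbb R^d$, and list them as $H_1,H_2,\dots$ in order of $l$. The convex sets

$$(\Omega\cap H_1\cap\dots\cap H_{m-1})\setminus H_m$$

partition $\Omega\setminus G$. At most $C2^{l(s-1)/2}$ parts arise up to stage $l$. The later parts lie within distance $2^{-l}$ of $G$, so their total volume is at most $C2^{-l}$. The number of parts of volume greater than $x$ is therefore at most $C2^{l(s-1)/2}+C2^{-l}/x$. Choose $2^{-l}\asymp x^{2/(s+1)}$.

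*Inside $G$.* We use the randomized incremental construction; compare Clarkson and Shor (1989). Add independent uniform points of $G_0$ one at a time, starting from the simplex $\Pi_{s+1}$. The set $\Pi_{i+1}\setminus\Pi_i$ is the union of the pyramids over the facets visible from the new point. Almost surely these are simplices, and together they partition $G_0$ up to a null set.

Each new simplex destroys one facet. The number of simplices in $\Pi_i$ is therefore at most one plus the number of facets created so far. By exchangeability, the expected number created at time $j$ is $s/j$ times the expected number of facets of $\Pi_j$. The expected number of simplices in $\Pi_i$ is thus at most $C\sum_{j\le i}j^{\alpha-1}\le Ci^\alpha$. The later simplices have expected total volume at most $Ci^{\alpha-1}$.

For each simplex $\Sigma$ of this partition, $(\Sigma\times\mathbb R^{d-s})\cap\Omega$ has at most $d+s+2$ facets and volume at most $C|\Sigma|$. Divide it into at most $C_d$ simplices. The expected number of resulting parts of volume greater than $x$ is at most $Ci^\alpha+Ci^{\alpha-1}/x$. Taking $i=s+\lceil1/x\rceil$ completes the proof. ∎
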